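\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,a4wide,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{LAN property for a hidden ergodic process driven by Poisson jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a contractive multidimensional equation driven only by a Poisson random measure of finite activity, with unknown parameters in its drift, jump coefficient and jump measure. A linear function of the solution is observed with Gaussian errors at $n$ times with step $\Delta_n$. The equation is assumed analytic, observable and exponentially ergodic, with non-degenerate jumps whose marks have atomic and absolutely continuous parts of any dimension. We prove local asymptotic normality whenever $\Delta_n\to0$ and $n\Delta_n\to\infty$. The rate for the coefficients is $\sqrt n$, and their information is the mean squared distance, per unit time, from the sensitivity of the signal to the tangent space of the hidden paths. If the model is identifiable, the information is invertible and $n\Delta_n$ grows at least like a power of $n$, the posterior mean is efficient. For the Ornstein-Uhlenbeck process the information is explicit. More than half of it is lost when an atomic jump law is replaced by an absolutely continuous one with the same first two moments. For a Baire-generic jump law on $[1,2]$, the log-likelihood ratio has no limit in law.
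\end{abstract}

\maketitle

\section{Introduction}

Let $N(dt,dz)$ be a Poisson random measure on $\R\times E$ with intensity $dt\,\nu_\lambda(dz)$, where $\nu_\lambda$ is finite. We consider the process in $\R^d$ given by
\begin{equation}\label{sde}
X_t=x_0+\int_0^tb(\theta,X_s)ds+\int_0^t\int_Ec(\theta,X_{s-},z)N(ds,dz).
\end{equation}
This process is hidden. The data are $Y^n=(Y_1,\ldots,Y_n)$, where
\begin{equation}\label{obs}
Y_k=HX_{t_k}+\sigma\eps_k,\qquad t_k=k\Delta_n.
\end{equation}
Here $x_0$ and the $r\times d$ matrix $H$ are known, and the $\eps_k$ are independent standard Gaussian vectors, independent of $N$. The unknown parameter $\vt=(\theta,\sigma,\lambda)$ ranges over a product $\Theta\times\Sigma\times\Lambda$ of compact convex subsets of $\R^p$, $(0,\infty)$ and $\R^q$. We fix an interior point $\vt_0=(\theta_0,\sigma_0,\lambda_0)$, write $\P$ and $\E$ for probability and expectation at $\vt_0$, and denote transposition by $*$.

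Let $p_n(\cdot;\vt)$ be the density of $Y^n$, and put $T_n=n\Delta_n$. For $\gamma=(u,v,w)\in\R^{p+1+q}$, set
$$
\varphi_n\gamma=\Big(\frac u{\sqrt n},\frac v{\sqrt n},\frac w{\sqrt{T_n}}\Big),\qquad \cZ_n(\gamma)=\frac{p_n(Y^n;\vt_0+\varphi_n\gamma)}{p_n(Y^n;\vt_0)}.
$$
The local asymptotic normality (LAN) property with rate $(\sqrt n,\sqrt n,\sqrt{n\Delta_n})$ and information matrix $\Gamma\geq0$ means that there are statistics $V_n$, converging in law to $\cN(0,\Gamma)$, such that
\begin{equation}\label{lan}
\log\cZ_n(\gamma_n)=\gamma^*V_n-\tfrac12\gamma^*\Gamma\gamma+o_\P(1)\qquad\text{whenever }\gamma_n\to\gamma.
\end{equation}
If $\Gamma$ is invertible, the convolution and minimax theorems make $\Gamma^{-1}$ the best possible asymptotic covariance. An estimator $\widehat\vt_n$ is then efficient when $\varphi_n^{-1}(\widehat\vt_n-\vt_0)=\Gamma^{-1}V_n+o_\P(1)$; see \cite[Chapter 8]{V98}.

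Gobet \cite{G02} proved the LAN property for ergodic diffusions. Tran \cite{T15} treated the Ornstein-Uhlenbeck (O-U) process driven by a Brownian motion and a Poisson process, and raised the problem of general equations with parameters in all their components. For elliptic equations with finitely many jumps, Kohatsu-Higa, Nualart and Tran \cite{KNT} dealt with the drift. Ogihara and Uehara \cite{OU23} dealt with all the parameters, for jumps having a density and under a balance condition between $n$ and $\Delta_n$. In these works the rate for the drift is $\sqrt{n\Delta_n}$.

Two features of \cite{T15} lead to the present problem. First, the information on the drift diverges when the Brownian coefficient tends to zero. Without Brownian motion, the increments that contain no jump reveal the drift exactly, so the accuracy is limited only by the measurements. Second, the proof in \cite{T15} rests on reading the number of unit jumps off the data, so that nothing is lost by not observing $N$. We ask what the best accuracy is when the Gaussian noise is moved from the equation to the measurements, and what it then costs not to observe $N$. Such models occur in practice. For instance, an exponentially decaying signal with spikes, observed in Gaussian noise, is a standard model in calcium imaging \cite{JW18}.

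Local asymptotic theory for hidden processes covers finite state chains \cite{BR96}, integrated diffusions \cite{GG08}, Gaussian O-U processes \cite{K19} and, recently, switching diffusions \cite{C26}. These results do not apply to \eqref{sde}--\eqref{obs}. Here the hidden transition law has an atom that moves with the parameter, and the likelihood is a mixture over a growing number of change points. We know of no earlier LAN theorem for this model.

Under the contraction, mixing, observability and non-degeneracy hypotheses (A1)--(A4) below, we prove \eqref{lan} with no balance condition, and we identify $\Gamma$. A change of $\theta$ can be partly imitated by changing the marks of the jumps along the directions in which their law is continuous, and by moving the jumps that cause no discontinuity in $HX$. The information is the energy of the part that cannot be imitated. It therefore depends on the dimension of the jump law. For the unit jumps of \cite{T15} nothing is lost, whereas an arbitrarily small smoothing of the jump size costs more than half of the information. For singular continuous laws the conclusion can fail. For a single random variable in small Gaussian noise, this distinction between three kinds of laws is the subject of Wu and Verd\'u \cite{WV11}.

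The proof starts from the experiment in which $N$ is observed. On long blocks of time we split its score into three parts. The first can be computed from the data. The second is asymptotically independent of the data, even if the hidden state is revealed at the ends of the blocks. The third is a boundary effect. Some of the tools are borrowed. Passing to a less informative experiment by conditioning goes back to Le Cam and Yang \cite{LY88}, and revealing the state at the ends of blocks to Gloter and Gobet \cite{GG08}. Centering the approximation errors and summing their covariances, so that no rate of approximation is needed, is also done by Cheng \cite{C26}. We use Le Cam's estimators on nets \cite{L73}, and the method of Ibragimov and Has'minskii \cite{IH81} for Bayes estimators.

Section \ref{sec:main} states the results. Section \ref{sec:prelim} studies a single block, and Section \ref{sec:proof} proves the LAN property. Section \ref{sec:other} treats the estimator and the O-U process, and Section \ref{sec:concl} concludes. Three technical proofs are given in the Appendix.

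\section{Main results}\label{sec:main}

The mark space $E$ is a disjoint union of countably many \emph{pieces}. Each piece is a connected open subset of some $\R^m$, $m\geq0$, and is a single point if $m=0$. Let $dz$ be Lebesgue measure on each piece, with unit mass on points. We suppose that $\nu_\lambda(dz)=f_\lambda(z)dz$, with no regularity of $f_\lambda$ in $z$. We write $b_0,c_0,f_0,\nu_0$ for the values at $\vt_0$, and $\phi_t$ for the flow of $\dot x=b_0(x)$. Matrices carry the operator norm.

A piece $O$ is \emph{silent} if $Hc_0$ vanishes identically on $\R^d\times O$, and \emph{visible} otherwise. The same words apply to a jump with mark in $O$. Define the matrix
$$
R(x,z)=\begin{cases}\nabla_zc_0(x,z)&\text{on visible pieces},\\[2pt]
\big(\nabla_zc_0(x,z),\ (\mathrm{Id}+\nabla_xc_0(x,z))b_0(x)-b_0(x+c_0(x,z))\big)&\text{on silent pieces}.\end{cases}
$$
Its columns are the effects on the state of changing the mark of a jump and, for a silent jump, its time. On a visible point it has no columns. Our hypotheses are as follows.

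\begin{itemize}
\item[(A1)] The coefficients $b$ and $c$ are $C^1$, and $\lambda\mapsto\sqrt{f_\lambda}$ is $C^1$ with values in $L^2(E)$. There are $\kappa,C>0$ and a function $\bar c$ with $\sup_\lambda\int(1+\bar c^2)d\nu_\lambda<\infty$ such that
\begin{gather*}
|\nabla_xb|\leq C,\qquad \xi^*\nabla_xb\,\xi\leq-\kappa|\xi|^2\ \ (\xi\in\R^d),\qquad|\mathrm{Id}+\nabla_xc|\leq1,\\
|\partial_\theta b|\leq C(1+|x|),\qquad|c(\theta,0,z)|\leq\bar c(z),\qquad|\partial_\theta c|\leq\bar c(z)(1+|x|).
\end{gather*}
\item[(A2)] Uniformly in $(\theta,\lambda)$, the transition law and the invariant law of $X$ satisfy
$$\|P_t^{\theta,\lambda}(x,\cdot)-\pi_{\theta,\lambda}\|_{TV}\leq C(1+|x|)e^{-t/C}.$$
We put $\pi=\pi_{\theta_0,\lambda_0}$.
\item[(A3)] The functions $b_0$ and $c_0$ are real-analytic. The map $x\mapsto(H\phi_t(x))_{0\leq t\leq1}$ is injective and has an injective differential at every point.
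\item[(A4)] There is a Borel set $\mathcal U\subset\R^d\times E$ of full $\pi\otimes\nu_0$-measure on which the map $(x,z)\mapsto(x,c_0(x,z))$ is injective, $c_0\neq0$, the columns of $R$ are linearly independent, and $Hc_0(x,z)\neq0$ unless $z$ lies in a silent piece.
\end{itemize}

Let $(\tau_i,z_i)$ be the atoms of $N$. At $\vt_0$, let $\Phi_{t,s}$ be the Jacobian matrix of $X_t$ with respect to $X_s$. By (A1), $|\Phi_{t,s}|\leq e^{-\kappa(t-s)}$. Put $R_i=R(X_{\tau_i-},z_i)$. A \emph{tangent path} is a function
\begin{equation}\label{tangent}
\zeta_t=\Phi_{t,0}\,\xi+\sum_{0<\tau_i\leq t}\Phi_{t,\tau_i}R_ia_i,
\end{equation}
where $\xi$ and the $a_i$ are arbitrary vectors. The functions $H\zeta$ form a random finite-dimensional subspace $\cT_L$ of $L^2([0,L];\R^r)$. The \emph{sensitivity} is $D_t=H\partial_\theta X_t$, where the derivative is taken at $\theta_0$ with $X_0$ and $N$ fixed. We write $\P_\pi,\E_\pi$ when $X_0$ has law $\pi$, and $\P_x,\E_x$ when $X_0=x$. Finally, set
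$$
\ell=2\big(\partial_\lambda\sqrt{f_\lambda}\big)_{\lambda=\lambda_0}\big/\sqrt{f_0},\qquad J=\int_E\ell\ell^*d\nu_0.
$$

\begin{theorem}\label{thm:lan}
Assume \textnormal{(A1)--(A4)}. Then the formula
\begin{equation}\label{info}
u^*Iu=\lim_{L\to\infty}\frac1L\E_\pi\big[\mathrm{dist}^2(Du,\cT_L)\big]=\sup_{L>0}\frac1L\E_\pi\big[\mathrm{dist}^2(Du,\cT_L)\big]
\end{equation}
defines a nonnegative symmetric matrix $I$. If $\Delta_n\to0$ and $n\Delta_n\to\infty$, the LAN property \eqref{lan} holds at $\vt_0$ with rate $(\sqrt n,\sqrt n,\sqrt{n\Delta_n})$ and
$$
\Gamma=\begin{pmatrix}\sigma_0^{-2}I&0&0\\0&2r\sigma_0^{-2}&0\\0&0&J\end{pmatrix}.
$$
\end{theorem}

\begin{remark}\label{rem:noloss}
By \eqref{info}, $u^*Iu>0$ if and only if $\P_\pi(Du\notin\cT_L)>0$ for some $L$. If all pieces are visible points, Lemma \ref{gap} gives $I=\lim L^{-1}\E_\pi\int_0^LD_t^*D_tdt$. This is the information available when $N$ is observed as well.
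\end{remark}

\begin{remark}
The injectivity conditions in \textnormal{(A3)} hold if $H$ is injective, or if $b_0(x)=a-Ax$ and the pair $(A,H)$ is observable in Kalman's sense. For injective $H$ and jumps that do not depend on $x$, \textnormal{(A4)} admits every jump measure on $\R^d\setminus\{0\}$ that is a countable sum of mutually singular measures, each absolutely continuous on an analytic submanifold. In dimension one, these are the measures with no singular continuous part. A damped oscillator whose velocity receives kicks, and whose position is observed, has silent jumps. Lemma \ref{mixing} gives a criterion for \textnormal{(A2)}.
\end{remark}

The next theorem shows that the bound is attained. The step $\Delta_n$ may still tend to zero arbitrarily slowly.

\begin{theorem}\label{thm:est}
In addition to the hypotheses of Theorem \ref{thm:lan}, assume that $\Gamma$ is invertible and that $n\Delta_n\geq n^\epsilon$ for some $\epsilon>0$ and all large $n$. Assume also that no $(\theta,\lambda)\neq(\theta_0,\lambda_0)$ gives the stationary process $HX$ the same law as $(\theta_0,\lambda_0)$. Then the posterior mean $\widehat\vt_n$ for the uniform prior satisfies
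$$
\varphi_n^{-1}(\widehat\vt_n-\vt_0)=\Gamma^{-1}V_n+o_\P(1).
$$
\end{theorem}

Consider now the O-U process: $d=r=1$, $H=1$ and $b(\theta,x)=-\theta x$ with $\theta>0$. The jumps arrive at rate $\lambda>0$ and have a known law $F$ on $\R\setminus\{0\}$, with moments $m_1$ and $m_2<\infty$. Put $\varrho=\lambda_0/(2\theta_0)$ and
$$
I_{\rm at}=\frac{\lambda_0m_2}{4\theta_0^3}+\frac{\lambda_0^2m_1^2}{\theta_0^4},\qquad
I_{\rm ac}=\Big(\frac{\lambda_0m_2}{8\theta_0^3}+\frac{\lambda_0^2m_1^2}{4\theta_0^4}\Big)\Big(1-\sum_{k=1}^\infty\frac{2\varrho(1+\varrho)}{(k+\varrho)^3}\Big).
$$

\begin{theorem}\label{thm:ou}
For the O-U process, fix $\vt_0$ and a sequence with $\Delta_n\to0$ and $n\Delta_n\to\infty$.
\begin{itemize}
\item[(i)] If $F$ has no singular continuous part, Theorem \ref{thm:lan} applies, with $J=1/\lambda_0$. We have $I=I_{\rm at}$ if $F$ is purely atomic, and $I=I_{\rm ac}$ if $F$ is absolutely continuous. Moreover $0<I_{\rm ac}<\frac12I_{\rm at}$.
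\item[(ii)] There is a dense $G_\delta$ set of laws $F$ on $[1,2]$, for the weak topology, with the following property. For both $I=I_{\rm at}$ and $I=I_{\rm ac}$, a subsequence of $\log\cZ_n(1,0,0)$ converges in law to $\cN(-I/(2\sigma_0^2),I/\sigma_0^2)$. For such $F$, \eqref{lan} fails for every matrix $\Gamma$.
\end{itemize}
\end{theorem}

\begin{remark}
Without its Brownian motion, the equation of \cite{T15} is $dX_t=-\theta X_tdt+dN_t-\lambda dt$. Regard the compensator as a second drift parameter, and apply \eqref{lan} with $w_n=\sqrt{\Delta_n}\,u_2\to0$. In the stationary regime the two sensitivities are $-\int_{-\infty}^t(t-s)e^{-\theta_0(t-s)}(dN_s-\lambda_0ds)$ and $-1/\theta_0$. By Remark \ref{rem:noloss}, the observations \eqref{obs} then give the rate $\sqrt n$ for all three parameters $(\theta,\sigma,\lambda)$, with information $\sigma_0^{-2}\,\mathrm{diag}\big(\lambda_0/(4\theta_0^3),\,2,\,1/\theta_0^2\big)$.
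\end{remark}

\section{Preliminaries}\label{sec:prelim}

We assume (A1)--(A4) from now on. Two solutions driven by the same $N$ approach each other at rate $e^{-\kappa t}$, so starting at time $-\infty$ produces the stationary solution. We write $X^\theta$ when the dependence on $\theta$ matters. The following lemma is proved in the Appendix.

\begin{lemma}\label{moments}
There is a stationary process $\Xi$, which is a function of $N$, such that $\sup_{0\leq t\leq1}\Xi_t$ has a second moment bounded in $\lambda$, and $|X_t^\theta|+|\partial_\theta X_t^\theta|\leq C\Xi_t$ for all $\theta$ and $t\geq0$. This holds for the stationary solution and for the solution from $x_0$. For the latter,
$$
\sup_{t\geq0}\E|\partial_\theta X_t^\theta-\partial_\theta X_t^{\theta_0}|^2\to0\qquad\text{as }\theta\to\theta_0.
$$
\end{lemma}

Cut time into consecutive intervals of equal length at least one. Let $e_j$ be a centered function of $X$, $N$ and the errors on the $j$th interval. By (A2), the sequence $(e_j)$ is strongly mixing at an exponential rate, uniformly in $\vt$ and for either initial law. Davydov's covariance inequality and the bound for even moments \cite[Chapter 1 and Theorem 2.2]{R17} give, at every parameter value and for integers $k\geq1$,
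\begin{equation}\label{mix}
\E\Big(\sum_{j=1}^me_j\Big)^2\leq Cm\max_j\|e_j\|_{L^3}^2,\qquad \E\Big(\sum_{j=1}^me_j\Big)^{2k}\leq C_km^k\max_j\|e_j\|_{L^\infty}^{2k}.
\end{equation}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2([0,L];\R^r)$. Let $\cT_L^0\subset\cT_L$ consist of the functions $H\zeta$ with $\zeta_0=\zeta_L=0$. For $u\in\R^p$, define by orthogonal projection
$$
\psi=Du-\mathrm{proj}_{\cT_L}Du,\qquad\chi=\mathrm{proj}_{\cT_L^0}Du.
$$
Both are linear in $u$, and $\psi\perp\chi$. The first key fact is that they account for almost all of $Du$.

\begin{lemma}\label{gap}
The limit in \eqref{info} exists and equals the supremum. Moreover,
$$
L^{-1}\E_\pi\|Du-\psi-\chi\|^2\to0\qquad\text{as }L\to\infty.
$$
\end{lemma}

\begin{proof}
The restriction of a tangent path to a subinterval is a tangent path there. Restarting the sensitivity at time $s$ changes $Du$ by $H\Phi_{\cdot,s}\partial_\theta X_su$, which is tangent. Hence $L\mapsto\E_\pi\|\psi\|^2$ is superadditive. It is nonnegative, quadratic in $u$, and at most $CL|u|^2$. The first assertion follows.

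Let $\mathcal R_s$ be the span of the columns of all the matrices $\Phi_{s,\tau_i}R_i$ with $-\infty<\tau_i\leq s$. Let $s^+$ be the minimum of $s+1$ and the first jump time after $s$. Call an integer $s$ \emph{$M$-good} if
\begin{itemize}
\item[(a)] $|\xi|^2\leq M\int_s^{s^+}|H\Phi_{t,s}\xi|^2dt$ for all $\xi\in\R^d$;
\item[(b)] every $\xi\in\mathcal R_s$ can be written as $\sum_{s-M<\tau_i\leq s}\Phi_{s,\tau_i}R_ia_i'$ with $\sum|R_ia_i'|\leq M|\xi|$.
\end{itemize}
By analyticity in $t$, the injectivity conditions in (A3) hold on any time interval, so (a) holds for large $M$. So does (b), because finitely many columns span $\mathcal R_s$. Thus the probability $p_M$ that $s$ is not $M$-good tends to zero. It does not depend on $s$.

Fix $M$ and $\delta\in(0,1/4)$, and let $L$ be large. By Markov's inequality, outside an event of probability $4p_M$, at least half of the integers in each of $[0,\delta L]$ and $[L-\delta L,L-1]$ are $M$-good. Write $Du-\psi=H\zeta$ with $\zeta$ as in \eqref{tangent}. Since $\|H\zeta\|\leq\|Du\|$, condition (a) yields good integers $s$ and $s'$, one in each interval, such that
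$$
|\zeta_s|+|\zeta_{s'}|\leq C_{M,\delta}L^{-1/2}\|Du\|.
$$
The vector $\zeta_{s'}-\Phi_{s',s}\zeta_s$ belongs to $\mathcal R_{s'}$. Represent it as in (b), set the remaining $a_i'$ to zero, and put
$$
\zeta^0_t=\sum_{s<\tau_i\leq t\wedge s'}\Phi_{t,\tau_i}R_i(a_i-a_i').
$$
This tangent path vanishes outside $(s,s')$, so $H\zeta^0\in\cT_L^0$. On $[s,s']$ we have $\zeta_t-\zeta_t^0=\Phi_{t,s}\zeta_s+\sum_{\tau_i\leq t}\Phi_{t,\tau_i}R_ia_i'$. The exponential decay of $\Phi$ now gives
$$
\|Du-\chi\|\leq\|Du-H\zeta^0\|\leq\Big(\|\psi\|^2+\int_{[0,\delta L]\cup[L-\delta L,L]}|D_tu|^2dt\Big)^{1/2}+C_{M,\delta}L^{-1/2}\|Du\|.
$$
By Pythagoras' theorem, $\|Du-\psi-\chi\|^2=\|Du-\chi\|^2-\|\psi\|^2$. Its expectation outside the exceptional event is therefore at most $C\delta L+C_{M,\delta}\sqrt L$. On the exceptional event we bound it by $\|Du\|^2$, and $L^{-1}\|Du\|^2$ is uniformly integrable by Lemma \ref{moments}. Let $L\to\infty$, then $M\to\infty$ and $\delta\to0$.
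\end{proof}

For the rest of this section $L$ is fixed. A \emph{configuration} $\omega$ consists of the initial state $x$ and the atoms $(\tau_i,z_i)$ with $0<\tau_1<\tau_2<\cdots<L$. It determines the signal $S(\omega)=(HX_t)_{0\leq t\leq L}$, as well as $D$, $\psi$ and $\chi$. Fixing the number of jumps and the pieces of their marks gives a \emph{cell}, which is a connected open subset of a Euclidean space. There are countably many cells. Given $x$, the law of the other coordinates is absolutely continuous on each of them. Call $\omega$ \emph{regular} if every $(X_{\tau_i-},z_i)$ lies in $\mathcal U$. By the compensation formula this holds $\P_\pi$-almost surely, so there are compact sets of regular configurations with probability arbitrarily close to one.

Within a cell write $\omega=(\alpha,\beta)$, where $\beta$ lists the times of the visible jumps and $\alpha$ all the other coordinates. Put
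$$
\rho(\omega,\omega')^2=|\alpha-\alpha'|^2+|\beta-\beta'|,
$$
and $\rho=1$ between different cells. By the chain rule, $\cT_L$ is the range of $\partial_\alpha S(\omega)$. Let $\omega,\omega'$ be close points of a compact subset of a cell, and let $\mathcal I_i=[\tau_i\wedge\tau_i',\tau_i\vee\tau_i')$. Along the segment from $\omega$ to $\omega'$, the state $X_t$ is smooth except when a jump time crosses $t$. Hence, uniformly in $t$,
\begin{equation}\label{taylor}
S_t(\omega')-S_t(\omega)=\begin{cases}\partial_\alpha S_t(\omega)(\alpha'-\alpha)+O(\rho^2),&t\notin\bigcup_i\mathcal I_i,\\
\pm Hc_0(X_{\tau_i-},z_i)+O(|\omega'-\omega|),&t\in\mathcal I_i.\end{cases}
\end{equation}

A \emph{grid} $G$ is the trace on $(0,L]$ of an arithmetic progression of step $\Delta$. Limits as $\Delta\to0$ are taken along arbitrary sequences of grids, so they are uniform in the offset. Given independent standard Gaussian errors $(\eps_t)_{t\in G}$, set
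$$
\langle g,g'\rangle_G=\Delta\sum_{t\in G}g_t^*g_t',\qquad W(g)=\sqrt\Delta\sum_{t\in G}g_t^*\eps_t,\qquad Q=\sqrt\Delta\sum_{t\in G}(|\eps_t|^2-r).
$$
Thus $W(g)$ has law $\cN(0,\|g\|_G^2)$. For functions with bounded supremum and total variation, $\langle g,g'\rangle_G=\langle g,g'\rangle+O(\Delta)$. The next lemma is proved in the Appendix.

\begin{lemma}\label{geometry}
Let $K$ be a compact set of regular configurations. On $K$, the functions $S$, $Du$, $\psi$ and $\chi$ have uniformly bounded supremum and total variation, and $\omega\mapsto\psi(\omega)\in L^2$ is continuous. For $\omega,\omega'\in K$ and $\rho=\rho(\omega,\omega')$,
\begin{gather}
C^{-1}\rho^2-C\Delta\leq\|S(\omega')-S(\omega)\|_G^2\leq C(\rho^2+\Delta),\label{bilip}\\
|\langle\psi(\omega),S(\omega')-S(\omega)\rangle_G|\leq C(\rho^2+\Delta).\label{orth}
\end{gather}
\end{lemma}

The second key fact is that $W(\psi)$ can be computed from the observations $Y=(Y_t)_{t\in G}$. Let $K$ be as above, and let $K_h$ be a maximal $h$-separated subset of $K$ for $\rho$. Let $\widehat\omega$ minimize $\|Y-S(\omega')\|_G$ over $\omega'\in K_h$, and put
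$$
\widehat W=h^{-1}\langle\psi(\widehat\omega),Y-S(\widehat\omega)\rangle_G.
$$

\begin{lemma}\label{ls}
Let $\omega\in K$, $\sigma\in\Sigma$ and $Y=S(\omega)+hg+\sigma\eps$. Suppose that $h\to0$, $\sqrt\Delta=O(h)$, and that $g$ is deterministic with $\|g\|_G=O(1)$. Then $\rho(\widehat\omega,\omega)=O_\P(h)$, and
\begin{gather*}
\widehat W=\langle\psi(\omega),g\rangle_G+\sigma h^{-1}\sqrt\Delta\,W(\psi(\omega))+o_\P(1),\\
\|Y-S(\widehat\omega)\|_G^2=\sigma^2\|\eps\|_G^2+O_\P(h^2).
\end{gather*}
\end{lemma}

\begin{proof}
A comparison of volumes shows that $K_h$ has at most $C(1+s)^C$ points within distance $sh$ of $\omega$. Choose $\omega^\circ\in K_h$ with $\rho(\omega^\circ,\omega)\leq h$. Let $\omega'\in K_h$ satisfy $\rho(\omega',\omega)=sh$ with $s$ large. If $\widehat\omega=\omega'$, then by \eqref{bilip},
$$
2\sigma\langle\eps,S(\omega')-S(\omega^\circ)\rangle_G\geq\|S(\omega')-S(\omega)-hg\|_G^2-\|S(\omega^\circ)-S(\omega)-hg\|_G^2\geq s^2h^2/C.
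$$
The left-hand side is a centered Gaussian variable with variance at most $Cs^2h^4$. The probability of this event is thus at most $e^{-s^2/C}$. Summing over $\omega'$ gives $\rho(\widehat\omega,\omega)=O_\P(h)$.

With probability close to one, $\widehat\omega$ is therefore one of a bounded number of deterministic points $\omega'$ with $\rho(\omega',\omega)=O(h)$. It suffices to check the two expansions with such a point in place of $\widehat\omega$. The first follows from \eqref{orth}, applied at $\omega'$, and from $\|\psi(\omega')-\psi(\omega)\|_G\to0$. The second follows from \eqref{bilip} by expanding the square.
\end{proof}

The third key fact is that $W(\chi)$ cannot be predicted from the observations, even when both ends of the hidden path are known.

\begin{lemma}\label{invisible}
Let $K$ be a compact set of regular configurations, and let $Y=S(\omega)+\sigma_0\eps$. Then, as $\Delta\to0$,
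$$
\E_\pi\big[\one_K(\omega)W(\chi)\,\big|\,X_0,Y,X_L\big]\to0\qquad\text{in }L^2(\P_\pi).
$$
\end{lemma}

\begin{proof}
The moments of $\one_KW(\chi)$ given $\omega$ are bounded. So it suffices to prove convergence in $L^1(\P_x)$ for each fixed $x$.

On a cell with $x$ fixed, the map $\Psi(\omega)=(\beta,X_L)$ is analytic, and $\cT_L^0$ is the image of $\ker d\Psi$ under the derivative of $S$. The rank of $d\Psi$ is constant on an open set whose complement is Lebesgue null. By the constant rank theorem, this set is covered by countably many charts with coordinates $y=(y',y'')$, in which $\Psi$ depends on $y'$ only and $\ker d\Psi$ is spanned by the directions of $y''$. We may discard a set of arbitrarily small probability. By linearity, it then suffices to treat $\varphi(y)W(\partial_eS(y))$. Here $e$ is one of the directions of $y''$, and $\varphi$ is bounded, measurable and compactly supported in one chart.

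Let $\mathsf p(y)$ be the density of $\P_x$ in this chart. For a measurable function $g$ of $(Y,X_L)$ with $|g|\leq1$, let $\bar g(y)$ be the expectation of $g$ given the configuration $y$. Fix $a\in(0,1)$, and put
$$
\tilde y=y+a\sigma_0\sqrt\Delta\,e,\qquad \tilde S=\frac{S(\tilde y)-S(y)}{a\sigma_0\sqrt\Delta}.
$$
The configurations $y$ and $\tilde y$ have the same $\beta$ and the same $X_L$. Only silent jumps move in time, by $O(\sqrt\Delta)$. Hence \eqref{taylor} shows that $\tilde S$ is bounded and that $\|\tilde S-\partial_eS(y)\|_G\to0$, uniformly on the support of $\varphi$. A Gaussian change of mean gives
\begin{align*}
\bar g(\tilde y)&=\E\big[g\exp\big(aW(\tilde S)-\tfrac12a^2\|\tilde S\|_G^2\big)\,\big|\,y\big]\\
&=\bar g(y)+a\,\E[g\,W(\partial_eS)\,|\,y]+O(a^2)+o(1),
\end{align*}
uniformly in $g$. Multiply by $\varphi\mathsf p$, integrate, and change variables in the term containing $\tilde y$. This yields
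$$
a\,\big|\E_x[g\,\varphi W(\partial_eS)]\big|\leq\int\big|(\varphi\mathsf p)(y-a\sigma_0\sqrt\Delta\,e)-(\varphi\mathsf p)(y)\big|dy+Ca^2+o(1).
$$
The integral tends to zero because translation is continuous in $L^1$. Take the supremum over $g$, let $\Delta\to0$, and then let $a\to0$.
\end{proof}

\section{Proof of Theorem \ref{thm:lan}}\label{sec:proof}

We first expand the likelihood ratio of the complete data, then remove its negligible parts, and finally condition on $Y^n$. Fix $\gamma_n\to\gamma=(u,v,w)$, and write $(\theta_n,\sigma_n,\lambda_n)=\vt_0+\varphi_n\gamma_n$.

\subsection{Expansion of the log-likelihood ratio}

Consider the law of the pair $(N|_{(0,T_n]},Y^n)$. Let $\cL_n$ be the density of its absolutely continuous part at $(\theta_n,\sigma_n,\lambda_n)$ with respect to its law at $\vt_0$. Put $\widetilde N=N-dt\,\nu_0$.

\begin{lemma}\label{complete}
As $n\to\infty$,
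\begin{align*}
\log\cL_n&=\frac1{\sigma_0\sqrt n}\sum_{k=1}^n\eps_k^*D_{t_k}u-\frac1{2\sigma_0^2n}\sum_{k=1}^n|D_{t_k}u|^2+\frac v{\sigma_0\sqrt n}\sum_{k=1}^n(|\eps_k|^2-r)-\frac{rv^2}{\sigma_0^2}\\
&\qquad+\frac1{\sqrt{T_n}}\int_0^{T_n}\int_Ew^*\ell\,d\widetilde N-\frac12w^*Jw+o_\P(1).
\end{align*}
\end{lemma}

\begin{proof}
By (A1), the law of $N$ on a unit interval is differentiable in quadratic mean, with score $\int_0^1\int_E\ell\,d\widetilde N$. The second line is then the classical expansion for independent observations \cite[Theorem 7.2]{V98}. With $d_k=H(X_{t_k}^{\theta_n}-X_{t_k}^{\theta_0})$, the log-likelihood ratio of $Y^n$ given $N$ is
$$
\sum_{k=1}^n\Big\{r\log\frac{\sigma_0}{\sigma_n}+\frac{|\eps_k|^2}2\Big(1-\frac{\sigma_0^2}{\sigma_n^2}\Big)+\frac{\sigma_0}{\sigma_n^2}\eps_k^*d_k-\frac{|d_k|^2}{2\sigma_n^2}\Big\}.
$$
Lemma \ref{moments} gives $\E\sum_k|d_k-n^{-1/2}D_{t_k}u|^2\to0$, and the errors are independent of $N$. A Taylor expansion in $\sigma_n$ completes the proof.
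\end{proof}

\subsection{Negligible contributions}

Let $\eta\in(0,1)$. By Lemma \ref{gap}, we can choose $L\geq1/\eta$, a compact set $K$ of regular configurations, and a bounded function $\ell'$, none of them depending on $\gamma$, such that
\begin{equation}\label{choice}
\E_\pi\|Du-\psi-\chi\|^2+\E_\pi[\one_{K^c}\|Du\|^2]\leq\eta L|u|^2,\qquad\int_E|\ell-\ell'|^2d\nu_0\leq\eta.
\end{equation}
We write $o_\eta$ for random variables such that $\lim_{\eta\to0}\limsup_n\P(|o_\eta|>\delta)=0$ for every $\delta>0$.

Block $j$ is the interval $(jL,(j+1)L]$. It has a configuration $\omega_j$, a grid $G_j$, observations $Y^{(j)}$, and noise functionals $W_j$ and $Q_j$. Put $m=\lfloor T_n/L\rfloor$. We keep only the blocks with $\sqrt m\leq j<m$, and all sums over $j$ run over these. By (A2), their joint law is at total variation distance $o(1)$ from its stationary version. \emph{We therefore use the stationary law whenever we prove convergence in probability or in law of a function of the kept blocks.} Define
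\begin{align*}
U_j&=\frac{\one_K(\omega_j)}{\sigma_0}W_j(\psi(\omega_j))+\frac v{\sigma_0}Q_j+\int_{jL}^{(j+1)L}\int_Ew^*\ell'\,d\widetilde N,&A_n&=\frac1{\sqrt{T_n}}\sum_jU_j,\\
U_j'&=\frac{\one_K(\omega_j)}{\sigma_0}W_j(\chi(\omega_j)),&B_n&=\frac1{\sqrt{T_n}}\sum_jU_j'.
\end{align*}
Both $(U_j)$ and $(U_j')$ are martingale differences for the filtration of the blocks, and their fourth moments are bounded for fixed $\eta$. The three terms of $U_j$ are uncorrelated. Hence, uniformly in $j$, we have $\E_\pi U_j^2\to Ls$ and $\E_\pi U_j'^2\to Ls'$, where
$$
s=\frac{\E_\pi[\one_K\|\psi\|^2]}{\sigma_0^2L}+\frac{2rv^2}{\sigma_0^2}+\int_E(w^*\ell')^2d\nu_0,\qquad s'=\frac{\E_\pi[\one_K\|\chi\|^2]}{\sigma_0^2L}.
$$
These two numbers are bounded uniformly in $\eta$, and $s\to\gamma^*\Gamma\gamma$ as $\eta\to0$.

\begin{lemma}\label{split}
We have $\log\cL_n=A_n-s/2+B_n-s'/2+o_\eta$.
\end{lemma}

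\begin{proof}
Let $g_t$ be the function equal to the time shift of $\one_K(\psi+\chi)(\omega_j)$ on each kept block, and to zero elsewhere. We claim that
\begin{equation}\label{rem}
\frac1n\sum_{k=1}^n|D_{t_k}u-g_{t_k}|^2=o_\eta.
\end{equation}
The times outside the kept blocks contribute $o(1)$ in mean, by Lemma \ref{moments}. On block $j$,
$$
D_t=D_{t-jL}(\omega_j)+H\Phi_{t,jL}\,\partial_\theta X_{jL}.
$$
The last term contributes $O(1/L)$ in mean, by the decay of $\Phi$. What remains is
$$
T_n^{-1}\sum_j\big\|(Du-\one_K(\psi+\chi))(\omega_j)\big\|_{G_j}^2 .
$$
By dominated convergence and \eqref{choice}, the limit of its stationary mean is at most $\eta|u|^2$. This proves \eqref{rem}.

Given $N$, the variable $n^{-1/2}\sum_k\eps_k^*(D_{t_k}u-g_{t_k})$ is centered Gaussian with variance \eqref{rem}. So we may replace $Du$ by $g$ in Lemma \ref{complete}, with an error $o_\eta$. By \eqref{mix} and $\psi\perp\chi$,
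$$
n^{-1}\sum_k|g_{t_k}|^2\to L^{-1}\E_\pi[\one_K(\|\psi\|^2+\|\chi\|^2)]\quad\text{in probability}.
$$
Finally, replacing $\ell$ by $\ell'$ and restricting the other two random terms to the kept blocks changes them by centered variables of variance $O(\eta)+o(1)$.
\end{proof}

Let $\widehat U_j=\E_\pi[U_j\,|\,Y^{(j)}]$, regarded as a function of $Y^{(j)}$, and put $\widehat A_n=T_n^{-1/2}\sum_j\widehat U_j$. This is a statistic, and it is linear in $\gamma$.

\begin{lemma}\label{recover}
For fixed $\eta$, $A_n-\widehat A_n\to0$ in probability.
\end{lemma}

\begin{proof}
Let $\delta>0$. By Lusin's theorem, there is a compact set $K'$ of regular configurations, with $\P_\pi(K')\geq1-\delta$, on which $\one_K$ and the Poisson integral in $U_j$ are continuous functions of the configuration. Apply Lemma \ref{ls} to $K'$, with $h=\sqrt{\Delta_n}$ and $g=0$. We estimate these two functions by their values at $\widehat\omega$. We estimate $W_j(\psi)$ by $\widehat W/\sigma_0$, and $Q_j$ by substituting the residuals $(Y-S(\widehat\omega))/\sigma_0$ for the errors. This gives functions $\widetilde U_j$ of $Y^{(j)}$ with
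$$
\limsup_n\max_j\P_\pi(|U_j-\widetilde U_j|>\delta)\leq\delta.
$$
Truncate $\widetilde U_j$ at $\pm M$. Since conditional expectation is the best approximation in $L^2$, and the fourth moment of $U_j$ is bounded,
$$
\limsup_n\max_j\E_\pi(U_j-\widehat U_j)^2\leq C(M^{-2}+\delta^2+M^2\delta).
$$
Let $\delta\to0$ and then $M\to\infty$. The centered variables $U_j-\widehat U_j$ tend to zero uniformly in $L^2$ and are bounded in $L^4$. They thus tend to zero uniformly in $L^3$, and \eqref{mix} concludes the proof.
\end{proof}

\subsection{Main contributions: LAN property}

Let $\mathcal G_n$ be the $\sigma$-field generated by $Y^n$ and $(X_{jL})_{0\leq j\leq m}$.

\begin{lemma}\label{clt}
For fixed $\eta$, $\widehat A_n$ converges in law to $\cN(0,s)$. The conditional law of $B_n$ given $\mathcal G_n$ converges weakly to $\cN(0,s')$, in probability.
\end{lemma}

\begin{proof}
The variables $U_j$ and $U_j'$ have bounded moments of every order. By \eqref{mix}, $T_n^{-1}\sum U_j^2\to s$ and $T_n^{-1}\sum U_j'^2\to s'$ in $L^2(\P_\pi)$. The first assertion follows from the martingale central limit theorem and Lemma \ref{recover}.

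By the Markov property, the blocks are independent given $\mathcal G_n$. The conditional law of block $j$ is a function of $(X_{jL},Y^{(j)},X_{(j+1)L})$, and this function does not depend on the initial law. So we may again use the stationary law. The variables $\mu_j=\E_\pi[U_j'\,|\,\mathcal G_n]$ are martingale differences, since $\E_\pi[\mu_j|X_{jL}]=\E_\pi[U_j'|X_{jL}]=0$. By Lemma \ref{invisible},
$$
\E_\pi\big(\E_\pi[B_n|\mathcal G_n]\big)^2=T_n^{-1}\sum_j\E_\pi\mu_j^2\to0.
$$
The conditional variance of $B_n$ is
$$
\E_\pi\Big[T_n^{-1}\sum_jU_j'^2\,\Big|\,\mathcal G_n\Big]-T_n^{-1}\sum_j\mu_j^2,
$$
which tends to $s'$ in probability. Lastly, $T_n^{-2}\sum\E_\pi(U_j'-\mu_j)^4\to0$. Lyapunov's theorem, applied conditionally, gives the second assertion.
\end{proof}

We can now finish the proof of Theorem \ref{thm:lan}. Let $\cN$ be a standard Gaussian variable, and put
$$
k_M(y)=\E\big[M\wedge\exp(y-s/2+\sqrt{s'}\cN-s'/2)\big].
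$$
The function $y\mapsto M\wedge e^y$ is bounded and Lipschitz. For fixed $M$, Lemmas \ref{split}--\ref{clt} therefore give
$$
\E[M\wedge\cL_n\,|\,Y^n]=k_M(\widehat A_n)+o_\eta,
$$
with a bounded remainder. Next, $\cZ_n(\gamma_n)\geq\E[\cL_n|Y^n]$ and $\E\cZ_n(\gamma_n)=1$. Hence
$$
\E\big|\cZ_n(\gamma_n)-\E[M\wedge\cL_n|Y^n]\big|=1-\E[M\wedge\cL_n].
$$
As $n\to\infty$ and then $\eta\to0$, the upper limit of the right-hand side is at most
$$
\sup_{0\leq t\leq C}\big(1-\E[M\wedge e^{\sqrt t\cN-t/2}]\big),
$$
which tends to zero as $M\to\infty$. Also $k_M(y)\to e^{y-s/2}$ as $M\to\infty$, uniformly for bounded $y,s,s'$. It follows that $\cZ_n(\gamma_n)=\exp(\widehat A_n-s/2)+o_\eta$, that is,
\begin{equation}\label{final}
\log\cZ_n(\gamma_n)=\widehat A_n-\tfrac12\gamma^*\Gamma\gamma+o_\eta.
\end{equation}

Let the $i$th coordinate of $V_n$ be $\log\cZ_n(\mathbf e_i)+\Gamma_{ii}/2$, where $(\mathbf e_i)$ is the canonical basis. Since $\widehat A_n$ is linear in $\gamma$, \eqref{final} gives $\gamma^*V_n=\widehat A_n+o_\eta$. Neither $V_n$ nor $\cZ_n$ depends on $\eta$, so \eqref{lan} follows. By Lemma \ref{clt}, $\gamma^*V_n$ converges in law to $\cN(0,\gamma^*\Gamma\gamma)$ for every $\gamma$. \qed

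\section{Proofs of Theorems \ref{thm:est} and \ref{thm:ou}}\label{sec:other}

\subsection{Efficiency of the posterior mean}

For a step $\Delta$, set
$$
\mathsf d(\vt)^2=\Delta^{-1}\big(|\theta-\theta_0|^2+|\sigma-\sigma_0|^2\big)+|\lambda-\lambda_0|^2.
$$

\begin{lemma}\label{separation}
Under the hypotheses of Theorem \ref{thm:est}, there is $L_0\geq1$ with the following property. If $\Delta\leq1/L_0$ and $\vt\neq\vt_0$, the stationary laws at $\vt$ and at $\vt_0$ of
$$
n'=\lceil L_0(1\vee\mathsf d(\vt)^{-2})/\Delta\rceil
$$
consecutive observations are at total variation distance at least $1/L_0$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of pairs $(\Delta,\vt)$, with $\Delta\to0$, along which the distance tends to zero on the window $(0,L(1\vee\mathsf d(\vt)^{-2})]$ for every $L$. We pass to subsequences freely, and assume that $\vt\to\vt_1$. On a fixed window we use the following reduction. By (A2), starting from $x_0$ at a fixed large negative time changes the laws by an arbitrarily small amount, uniformly in the parameter. After that, replacing $\lambda$ by $\lambda_1$ changes them by $o(1)$.

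\emph{Step 1.} The reduction shows that the finite-dimensional laws of $t\mapsto\Delta\sum_{t_k\leq t}Y_k$ at $\vt$ converge to those of $\int_0^tHX_sds$ in the stationary regime at $\vt_1$. By identifiability, $(\theta_1,\lambda_1)=(\theta_0,\lambda_0)$. Next, at $\vt$ the variable
$$
\sqrt\Delta\sum_{k\geq2,\ t_k\leq1}\big(|Y_k-Y_{k-1}|^2-2r\sigma^2\big)
$$
has a centered Gaussian limit. Indeed, the signal has bounded variation and contributes $O_\P(\sqrt\Delta)$, while the noise terms are one-dependent. The same holds at $\vt_0$. Since the two laws merge, $\sigma-\sigma_0=o(\sqrt\Delta)$.

\emph{Step 2.} Suppose that $h=|\theta-\theta_0|$ is not $o(\sqrt\Delta)$. We know that $h\to0$, and we may assume that $(\theta-\theta_0)/h\to u$ and $\sigma_0\sqrt\Delta/h\to\iota<\infty$. Since $u^*Iu>0$, we can choose $L$ with $\P_\pi(\psi\neq0)>0$. Then
$$
\delta_0:=\E_\pi\tanh\big(\|\psi\|^2+\iota\|\psi\|\cN\big)>0,
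$$
where $\cN$ is an independent standard Gaussian variable.

After the reduction, drive the equations at $\theta$ and $\theta_0$ by the same $N$. Let $\omega$ be the configuration on $[0,L]$ at $\theta_0$. The signal at $\theta$ is $S(\omega)+hg$, where, for almost every $N$, $g$ converges uniformly to $Du+H\Phi_{\cdot,0}\xi$ for some vector $\xi$. Hence $\langle\psi,g\rangle_G\to\|\psi\|^2$. Apply Lemma \ref{ls} conditionally on $N$, with $K$ of probability close to one. The mean of $\tanh\widehat W$ is then eventually within $\delta_0/3$ of $\delta_0$ at $\vt$, and within $\delta_0/3$ of zero at $\vt_0$. This contradicts the merging of the laws.

\emph{Step 3.} We now have $\mathsf d(\vt)\to0$. Take $n=\lfloor\mathsf d(\vt)^{-2}/\Delta\rfloor$ observations. Then $n\Delta\to\infty$, and $\vt=\vt_0+\varphi_n\gamma_n$ with $\gamma_n\to\gamma$ and $|\gamma|=1$. Section \ref{sec:proof} applies along this sequence. The variables $\cZ_n(\gamma_n)$ are uniformly integrable, because they and their limit in law have mean one. By \eqref{final}, for small $\eta$ the difference
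$$
\E\big[(\cZ_n(\gamma_n)-1)\one_{\{\widehat A_n>0\}}\big]
$$
between the two probabilities of $\{\widehat A_n>0\}$ is eventually close to $\P(0<\cN<(\gamma^*\Gamma\gamma)^{1/2})>0$. This event depends only on the kept blocks. By (A2), the same difference is obtained in the stationary regime, which is again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:est}]
Let $\vt=\vt_0+\varphi_n\gamma$ with $|\gamma|\geq1$, so that $|\gamma|^2=T_n\mathsf d(\vt)^2\leq Cn$. Cut the sample into $m'=\lfloor n/n'\rfloor$ windows as in Lemma \ref{separation}. Choose an event on one window whose stationary probabilities at $\vt$ and $\vt_0$ differ by at least $1/(2L_0)$. Test $\vt_0$ against $\vt$ by comparing its empirical frequency with the midpoint of these probabilities. By (A2) the bias of the frequency is $O(1/m')$. By \eqref{mix}, both error probabilities are then at most $C_k(1+m')^{-k}$ for every $k$.

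The sum of the two errors bounds $\E[1\wedge\cZ_n(\gamma)]$. Moreover $1+m'\geq C^{-1}(T_n\wedge|\gamma|^2)\geq C^{-1}|\gamma|^{2\epsilon}$. Hence, for large $n$,
\begin{equation}\label{tail}
\E[1\wedge\cZ_n(\gamma)]\leq C_k|\gamma|^{-k}\qquad\text{for every }k.
\end{equation}
We also have
\begin{equation}\label{lip}
\E|\cZ_n(\gamma)-\cZ_n(\gamma')|\leq C|\gamma-\gamma'|.
\end{equation}
Indeed, the left-hand side is at most a constant times the Hellinger distance between the laws of the complete data. By Lemma \ref{moments}, the square of this distance is at most
$$
C\big(n|\theta-\theta'|^2+n|\sigma-\sigma'|^2+T_n\|\sqrt{f_\lambda}-\sqrt{f_{\lambda'}}\|^2_{L^2(E)}\big).
$$

Put $d'=p+1+q$. Partition the admissible $\gamma$ with $j\leq|\gamma|<j+1$ into at most $Cj^{d'(d'+4)}$ sets of diameter at most $j^{-d'-3}$, and choose a point in each. By \eqref{lip} and \eqref{tail} with $k$ large,
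$$
\E\Big[1\wedge\int_{j\leq|\gamma|<j+1}(1+|\gamma|)\cZ_n(\gamma)d\gamma\Big]\leq Cj^{d'+1}j^{-d'-3}+C_kj^{1+d'(d'+4)-k}\leq Cj^{-2}.
$$
Thus $\int_{|\gamma|\geq M}(1+|\gamma|)\cZ_n(\gamma)d\gamma\to0$ in probability as $M\to\infty$, uniformly in large $n$. On a bounded set we use \eqref{lip} and apply \eqref{lan} at finitely many points. Extending $\cZ_n$ by zero outside the admissible set, we obtain
$$
\int(1+|\gamma|)\big|\cZ_n(\gamma)-e^{\gamma^*V_n-\gamma^*\Gamma\gamma/2}\big|d\gamma\to0\quad\text{in probability}.
$$
The theorem follows, since $\varphi_n^{-1}(\widehat\vt_n-\vt_0)=\int\gamma\cZ_n(\gamma)d\gamma\big/\int\cZ_n(\gamma)d\gamma$.
\end{proof}

\subsection{The Ornstein-Uhlenbeck process}

\begin{proof}[Proof of Theorem \ref{thm:ou}]
(i) Take one point of $E$ for each atom of $F$, and the piece $\R$ for the absolutely continuous part if there is one. Let $c$ be the size of the jump. Conditions (A1), (A3) and (A4) are immediate, and (A2) follows from Lemma \ref{mixing}. We drop the subscript of $\theta_0$ and $\lambda_0$. The sensitivity is
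$$
D_t=-te^{-\theta t}X_0-\sum_{0<\tau_i\leq t}(t-\tau_i)e^{-\theta(t-\tau_i)}z_i.
$$
By Campbell's formula, $\E_\pi D_t^2\to I_{\rm at}$. Remark \ref{rem:noloss} settles the atomic case.

If $F$ is absolutely continuous, $\cT_L$ consists of all functions that are a multiple of $e^{-\theta t}$ on each interval between jumps. Consider such an interval, of length $l$, and measure time from its left end $\tau_i$. There $D_t=-X_{\tau_i}te^{-\theta t}$, up to a multiple of $e^{-\theta t}$. The interval thus contributes $X_{\tau_i}^2\mathsf q(l)$ to the squared distance, where
$$
\mathsf q(l)=\min_a\int_0^l(t-a)^2e^{-2\theta t}dt=\frac{1-e^{-2\theta l}}{8\theta^3}-\frac{l^2}{2\theta}\sum_{k\geq1}e^{-2k\theta l}.
$$
The function $\mathsf q$ is positive and bounded. The time to the next jump is exponential with parameter $\lambda$ and independent of $X_{\tau_i}$. Let $Z$ have law $F$ and be independent of $X_0$. The compensation formula gives
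$$
I=\lambda\,\E_\pi(X_0+Z)^2\Big(\frac1{4\theta^2(2\theta+\lambda)}-\frac\lambda\theta\sum_{k\geq1}\frac1{(\lambda+2k\theta)^3}\Big)>0.
$$
By stationarity,
$$
\lambda\E_\pi(X_0+Z)^2=(2\theta+\lambda)\E_\pi X_0^2,\qquad \E_\pi X_0^2=\frac{\lambda m_2}{2\theta}+\frac{\lambda^2m_1^2}{\theta^2}.
$$
Hence $I=I_{\rm ac}$. The first factor in the definition of $I_{\rm ac}$ is at most $I_{\rm at}/2$, and the second lies in $(0,1)$.

(ii) Let $\mathsf L_n(F)$ be the law of $\log\cZ_n(1,0,0)$. Fix $n$. Given the number and the times of the jumps, the Gaussian density of $Y^n$ at a given point is a bounded continuous function of the jump sizes. So the positive density $p_n(y;\vt)$ is weakly continuous in $F$ for every $y$ and $\vt$. By Scheff\'e's lemma, $F\mapsto\mathsf L_n(F)$ is continuous.

Let $\mathsf N_{\rm at}(F)$ and $\mathsf N_{\rm ac}(F)$ be the two Gaussian laws in the statement. They are continuous in $F$. With $d_P$ denoting the Prokhorov distance, the sets
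$$
\bigcup_{n\geq k}\{F:d_P(\mathsf L_n(F),\mathsf N_{\rm at}(F))<1/k\},\qquad\bigcup_{n\geq k}\{F:d_P(\mathsf L_n(F),\mathsf N_{\rm ac}(F))<1/k\}
$$
are open for every $k$. By (i), the first contains all atomic laws and the second all absolutely continuous laws, so both are dense. By Baire's theorem, the intersection of all these sets is a dense $G_\delta$. It has the stated property, and $I_{\rm at}\neq I_{\rm ac}$ by (i).
\end{proof}

\section{Conclusion}\label{sec:concl}

For the equations considered here, a filtering problem with a growing number of unknown change points reduces asymptotically to the linear least squares problem \eqref{info}. The times of visible jumps and the choice between atoms cost no information. The continuous coordinates of the marks and the times of silent jumps cost as much as unknown deterministic parameters.

Several questions are not answered. Contraction is used in Lemmas \ref{moments} and \ref{gap}, so systems with a positive Lyapunov exponent are not covered. Neither are infinite jump measures or non-Gaussian errors. For singular continuous laws, Theorem \ref{thm:ou} rules out a fixed information matrix in general, but it leaves open an expansion with a matrix depending on $\Delta_n$.

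\section{Appendix}

\subsection{Proof of Lemma \ref{moments}}

Put $\Xi_t^0=1+\sum_{\tau_i\leq t}e^{-\kappa(t-\tau_i)}\bar c(z_i)$ and
$$
\Xi_t=\Xi_t^0+\int_{-\infty}^te^{-\kappa(t-s)}\Xi_s^0ds+\sum_{\tau_i\leq t}e^{-\kappa(t-\tau_i)}\bar c(z_i)\,\Xi^0_{\tau_i-}.
$$
For a stationary predictable $g(t,z)\geq0$, compensating $N$ gives
\begin{equation}\label{shot}
\E\Big(\sum_{\tau_i\leq t}e^{-\kappa(t-\tau_i)}g(\tau_i,z_i)\Big)^2\leq C\,\E\int_Eg(0,z)^2\nu_\lambda(dz)
\end{equation}
at every $\lambda$. So $\Xi^0_t$ and $\Xi_t$ have bounded second moments. Since $e^{\kappa t}\Xi_t$ is nondecreasing, the same is true of $\sup_{0\leq t\leq1}\Xi_t$.

By (A1), $\frac d{dt}|X_t^\theta|\leq-\kappa|X_t^\theta|+C$ between jumps, and a jump increases $|X^\theta|$ by at most $\bar c(z_i)$. Hence $|X_t^\theta|\leq C\Xi_t^0$. With $\Phi^\theta$ the Jacobian at $\theta$,
$$
\partial_\theta X_t^\theta=\int_0^t\Phi_{t,s}^\theta\,\partial_\theta b(\theta,X_s^\theta)ds+\sum_{0<\tau_i\leq t}\Phi_{t,\tau_i}^\theta\,\partial_\theta c(\theta,X_{\tau_i-}^\theta,z_i),
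$$
which is bounded by $C\Xi_t$. In particular, $|X_t^\theta-X_t^{\theta_0}|\leq C|\theta-\theta_0|\Xi_t$ for the solutions from $x_0$.

The difference $\partial_\theta X^\theta-\partial_\theta X^{\theta_0}$ solves the equation linearized at $\theta_0$, with forcing terms coming from the changes in $\nabla_xb$, $\partial_\theta b$, $\nabla_xc$ and $\partial_\theta c$. By the continuity of these derivatives, the continuous and jump forcing terms are bounded by $\varpi_\theta(\Xi_t)$ and $\varpi_\theta(\Xi_{\tau_i-},z_i)$, respectively. Here the deterministic functions $\varpi_\theta$ tend to zero pointwise as $\theta\to\theta_0$, and satisfy $\varpi_\theta(y)\leq Cy$ and $\varpi_\theta(y,z)\leq C(1+\bar c(z))y$. Variation of constants, \eqref{shot} and dominated convergence give the last assertion. \qed

\subsection{Proof of Lemma \ref{geometry}}

Suppose that two regular configurations have the same signal. By (A3) and analyticity, their states agree on every interval on which neither has a jump. They thus have the same path, and by (A4) they coincide. Likewise, if $H\zeta=0$ in \eqref{tangent}, then $\zeta$ vanishes between jumps. So $\xi=0$ and $R_ia_i=0$, whence $a_i=0$. Thus $S$ is injective on $K$, and $\partial_\alpha S(\omega)$ is injective at every $\omega\in K$.

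The maps $S$, $Du$ and $\partial_\alpha S$ are continuous from $K$ to $L^2$. As functions of time they are piecewise $C^1$, with uniform bounds. By compactness,
\begin{equation}\label{inj}
\|\partial_\alpha S(\omega)a\|\geq|a|/C\qquad(\omega\in K).
\end{equation}
Hence the coefficients of $Du-\psi$ and of $\chi$ in the basis $\partial_\alpha S$ are bounded on $K$, and those of $Du-\psi$ are continuous. This proves the first assertions.

It now suffices to prove \eqref{bilip} and \eqref{orth} for the $L^2$ scalar product, without the terms in $\Delta$. When $\rho$ is bounded below, they follow from compactness and the injectivity of $S$. When $\rho$ is small, we use \eqref{taylor}. The intervals $\mathcal I_i$ of the visible jumps contribute to $\|S(\omega')-S(\omega)\|^2$ an amount of exact order $|\beta'-\beta|$, because $|Hc_0|$ is bounded below on $K$. Those of the silent jumps contribute $O(\rho^3)$. By \eqref{inj}, the rest of $[0,L]$ contributes between $|\alpha'-\alpha|^2/C-C\rho^4$ and $C\rho^2$. This gives \eqref{bilip}. Finally, \eqref{taylor} implies
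$$
\int_0^L\big|S_t(\omega')-S_t(\omega)-\partial_\alpha S_t(\omega)(\alpha'-\alpha)\big|dt\leq C\rho^2.
$$
Since $\psi(\omega)$ is bounded and orthogonal to the range of $\partial_\alpha S(\omega)$, we obtain \eqref{orth}. \qed

\subsection{A criterion for exponential ergodicity}

\begin{lemma}\label{mixing}
Assume \textnormal{(A1)}, and let $x_\theta$ be the zero of $b(\theta,\cdot)$. Suppose that for each $(\theta,\lambda)$ there is a configuration on $[0,1]$, starting at $x_\theta$ and with marks in the support of $\nu_\lambda$, at which the differential of $X_1$ with respect to the jump times is onto. Then \textnormal{(A2)} holds. When $c$ does not depend on $x$, this condition is met in each of the following cases:
\begin{itemize}
\item[(i)] $d=1$ and, for every parameter, the jumps are not almost surely zero;
\item[(ii)] $b(\theta,x)=a(\theta)-A(\theta)x$ and, for every parameter, no proper $A(\theta)$-invariant subspace contains almost all the jumps.
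\end{itemize}
\end{lemma}

\begin{proof}
Apply the inverse function theorem to the jump times, treating $\theta$, the initial state and the marks as parameters. It gives a ball $B$ and $\delta>0$ such that $P_1^{\theta',\lambda'}(x,dy)\geq\delta\one_B(y)dy$ for all $(\theta',\lambda',x)$ near $(\theta,\lambda,x_\theta)$. From any bounded set, the flow brings the state near $x_\theta$ in a fixed time, during which no jump occurs with probability bounded below. Also, the mean of $|X_t|$ given $X_0=x$ is at most $e^{-\kappa t}|x|+C$.

This drift inequality and the minorization on bounded sets are the hypotheses of Harris' theorem. In the form of \cite[Theorems 1.2 and 1.3]{HM11}, it gives the bound in (A2), with constants depending only on those in the hypotheses. The bound is thus locally uniform in the parameter, and uniform by compactness.

In case (i), one nonzero jump suffices, because $b(\theta,x)\neq b(\theta,x+c)$ by strict monotonicity. In case (ii), $\partial_{\tau_i}X_1=e^{-A(1-\tau_i)}Ac(\theta,z_i)$. As the time and the mark vary, these vectors span an $A$-invariant subspace. It contains the jumps, since $A$ is invertible, and so it equals $\R^d$.
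\end{proof}

\end{document}
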